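# A Short Proof of the Hierarchy between Node Labeling and Higher-order Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) can represent a tuple of nodes by labeling some of its entries and passing messages between tuples of the remaining length. Xu and Zou [12] prove that exchanging one labeled node for one more order of message passing strictly increases expressive power. Their proof relies on a lower bound obtained with pebble games and on the logical characterization of the Weisfeiler-Lehman tests. In this paper, we prove the theorem directly from the update rule, including the lower bound. We place two known parity graphs inside one larger graph. The lower bound then follows from a short induction whose only combinatorial input is that $j$ nodes miss two of $j+2$ classes. The separating graphs need no node features and can be made connected.

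## 1 Introduction

Two common ways of representing node tuples are *node labeling* [14], which marks the target nodes before running a GNN, and *higher-order GNNs* [6, 8], which compute on tuples. The $i$-$j$-NL models of Xu and Zou [12] combine them, using $i$ labeled nodes and a GNN of order $j$. With an ideal backbone only the sum $i+j$ matters [12, Theorem 2]. Their main theorem says that with message passing, power grows strictly with $j$ when $i+j$ is fixed [12, Theorem 5]. Zhou et al. [15] and Raßmann et al. [10] obtain related hierarchies for whole graphs.

The difficult part is strictness, which needs graphs separated by the folklore Weisfeiler-Lehman (FWL) test of order $j+1$ but not by that of order $j$. Xu and Zou take these from Grohe and Otto [5], who build on Cai, Fürer and Immerman [3]. They then pass from graphs to tuples using counting logic and a lemma on disjoint unions. A leaner form of the construction is due to Fürer [4], and we use it as presented by Roberson [11]. Barceló et al. [2], Neuen [9] and Yan et al. [13] prove lower bounds for such graphs with the bijective pebble game. The argument in [13, Lemma B.4] is the shortest we know, and it relies on the equivalence between that game and the test.

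In this paper, we give a self-contained proof in three steps. First, an extra coordinate simulates a label. Second, order $j$ cannot separate the two parity graphs. Third, order $j+1$ finds a clique that only one of them contains. Our contribution is the second step, where a simple statement about automorphisms replaces the game strategy, its translation into colors, and the disjoint union lemma. The first step and the use of isolated target nodes follow [12]. Using a clique as the witness follows Morris et al. [7] and Barceló et al. [2].

## 2 Preliminary

### 2.1 Basic concepts

**Notations.** Graphs are finite, simple and undirected. They may have node features, which isomorphisms must preserve. We write $\mathcal V_G$ for the nodes of $G$, $[n]$ for $\{1,\dots,n\}$, and $\{\!\{\cdot\}\!\}$ for a multiset. For $\mathbf u=(u_1,\dots,u_k)$, put $\mathbf u_{:i}=(u_1,\dots,u_i)$ and $\mathbf u_{i:}=(u_i,\dots,u_k)$. Replacing the $l$-th entry of $\mathbf u$ by $w$ gives $\mathbf u_{l/w}$. Maps act on tuples entrywise. We write $(\mathbf u,G)\simeq(\mathbf v,H)$ if some isomorphism $G\to H$ sends $\mathbf u$ to $\mathbf v$.

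**Message passing and colors.** The initial color $c^0_G(\mathbf x)$ of a $j$-tuple records the features of its entries and which pairs of entries are equal or adjacent. Later colors are

$$c^{t+1}_G(\mathbf x)=\Big(c^t_G(\mathbf x),\ \{\!\{\,(c^t_G(\mathbf x_{1/w}),\dots,c^t_G(\mathbf x_{j/w}))\mid w\in W_G(\mathbf x)\,\}\!\}\Big).\tag{1}$$

Here $W_G(\mathbf x)$ is the set of neighbors of $x_1$ if $j=1$ (the 1-WL test), and is $\mathcal V_G$ if $j\ge2$ (the $j$-FWL test). We call the term indexed by $w$ the *message of $w$*. Each color of a tuple determines its earlier colors.

A $j$-order message passing neural network (MPNN) runs the same recursion on vectors, applying one function to the multiset and another to the resulting pair. Its output after $t$ layers is therefore a function of $c^t$. Conversely, two given graphs produce finitely many inputs to these functions, and choosing the functions injective on those inputs loses no information. So some MPNN distinguishes two tuples exactly when their colors differ in some round.

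### 2.2 Models for node tuples

**Node labeling.** The graph $G_{(\mathbf a)}$ is $G$ with the *zero-one labels* $\mathbf 1_{w=a_1},\dots,\mathbf 1_{w=a_i}$ appended to the features of each node $w$. More generally, a labeling is *valid* if the isomorphisms $G_{(\mathbf a)}\to H_{(\mathbf b)}$ are exactly the isomorphisms $G\to H$ that send $\mathbf a$ to $\mathbf b$. The two conditions imposed on labelings in [12] imply validity.

**Super-graphs.** For $j\ge2$, the super-graph $G^j$ has the $j$-tuples as nodes and $c^0_G$ as features. The neighbors of $\mathbf x$ are the lists $(\mathbf x_{1/w},\dots,\mathbf x_{j/w})$ for $w\in\mathcal V_G$. We set $G^1=G$. An isomorphism of super-graphs is a bijection preserving features and neighbors. A *most-expressive* GNN gives two super-nodes the same representation exactly when such an isomorphism sends one to the other.

**Definition 1.** ($i$-$j$-NLs [12].) Let $i\ge0$ and $j\ge1$. An $i$-$j$-NL represents an $(i+j)$-tuple $\mathbf u$ of $G$ by the output of a $j$-order GNN at $\mathbf u_{(i+1):}$ in $G_{(\mathbf u_{:i})}$. We write $i$-$j$-$\mathrm{NL_E}$ if the GNN is most-expressive, and $i$-$j$-$\mathrm{NL_{MP}}$ if it is an MPNN.

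**Problem setup.** As in [12], the models $\mathrm{NL_E}$ may use any valid labeling, while the models $\mathrm{NL_{MP}}$ use zero-one labels or their extension by distances. Appendix C shows that the latter two choices have the same power, so elsewhere MPNNs use zero-one labels.

## 3 On labels and order with an ideal backbone

We begin with the case in which labels and order are interchangeable. The proof, in Appendix A, condenses the one in [12] and is not needed for the main theorem.

**Theorem 2.** (Symmetry [12, Theorem 2].) *Let $i\ge0$, $j\ge1$, $\mathbf u\in\mathcal V_G^{i+j}$ and $\mathbf v\in\mathcal V_H^{i+j}$. An $i$-$j$-$\mathrm{NL_E}$ represents $\mathbf u$ and $\mathbf v$ identically if and only if $(\mathbf u,G)\simeq(\mathbf v,H)$.*

## 4 Message passing favors order over labels

### 4.1 The hierarchy of $i$-$j$-$\mathrm{NL_{MP}}$

The following is the main theorem. Its complete proof is in Appendix B.

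**Theorem 3.** (Strict monotonicity [12, Theorem 5].) *Let $i,j\ge1$ and $k=i+j$.*

- *For all graphs $G,H$ and tuples $\mathbf u\in\mathcal V_G^k$, $\mathbf v\in\mathcal V_H^k$: if some $i$-$j$-$\mathrm{NL_{MP}}$ distinguishes $\mathbf u$ from $\mathbf v$, then so does some $(i-1)$-$(j+1)$-$\mathrm{NL_{MP}}$.*
- *For some $G,H,\mathbf u,\mathbf v$, an $(i-1)$-$(j+1)$-$\mathrm{NL_{MP}}$ distinguishes $\mathbf u$ from $\mathbf v$ and no $i$-$j$-$\mathrm{NL_{MP}}$ does.*

### 4.2 The separating graphs

Both graphs are induced subgraphs of one graph $\Gamma$. Apart from the isolated target nodes, $\Gamma$ consists of $j+2$ classes, each with an even half and an odd half. For any two classes, an automorphism of $\Gamma$, called a *flip*, exchanges the halves within both classes and fixes all other nodes.

The graph $G$ takes every even half. The graph $H$ does the same, except that it takes the odd half of the first class. Then $G$ has a clique of size $j+2$ and $H$ has none. For $j=1$, leaving out the targets, $G$ is two triangles and $H$ is a hexagon.

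## 5 Why is the proof shorter?

**There is no strategy to maintain.** The strategies in [9, Lemma 4.4] and [13, Lemma B.4] keep a map that is an isomorphism from $G$ to $H$ outside one defective class. They track this class and move it away from the pebbles as play continues. We allow *any* composition of flips that sends the current tuple into $H$, with any number of defective classes. The multiset in Eq. 1 splits by class, so each class can be repaired separately by one flip. That flip may spoil a second class, but this is harmless because the second class is handled by its own map.

**There is nothing to translate.** Our induction is on the colors themselves. We therefore use neither the equivalence of FWL with the pebble game nor its equivalence with counting logic.

**Labels need no separate argument.** Flips fix the target nodes, so the same induction covers the labeled graphs. The disjoint union lemma [12, Lemma 10] is not needed.

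The ingredients have clear precedents. Flips come from [3], and choosing a bijection class by class is standard in game proofs such as [9]. Atserias and Dawar [1, Lemma 2] obtain a strategy in the bijective game from local solutions of a parity system, which is close in spirit to our induction hypothesis.

## 6 Conclusion

We proved the hierarchy of Xu and Zou with two inductions on the update rule and the handshake lemma. The argument compares models on a given target tuple with $i+j$ fixed, as their theorem does. It does not address comparisons in which representations are pooled over the choice of labeled nodes, for which we refer to [10, 15].

## A Proof of Theorem 2

**Theorem 2** (restated). *An $i$-$j$-$\mathrm{NL_E}$ represents $\mathbf u$ and $\mathbf v$ identically if and only if $(\mathbf u,G)\simeq(\mathbf v,H)$.*

*Proof.* Put $A=G_{(\mathbf u_{:i})}$ and $B=H_{(\mathbf v_{:i})}$. As the labeling is valid, it suffices to show that the isomorphisms $A^j\to B^j$ are exactly the isomorphisms $A\to B$ applied entrywise. This is trivial for $j=1$, so let $j\ge2$. An isomorphism applied entrywise clearly preserves the features and neighbors of super-nodes.

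Conversely, let $\Pi:A^j\to B^j$ be an isomorphism. Since it preserves neighbors, for all $\mathbf x$ and $w$ there is a node $w'$ with

$$\Pi(\mathbf x_{l/w})=(\Pi\mathbf x)_{l/w'}\quad\text{for all }l\in[j].$$

In particular, changing one entry of a tuple changes no other entry of its image, so $(\Pi\mathbf y)_l$ depends only on $y_l$. Now fix one $\mathbf x$ and set $\pi(w)=w'$. For every $\mathbf y$ and $l$ we get $(\Pi\mathbf y)_l=\Pi(\mathbf x_{l/y_l})_l=\pi(y_l)$. The map $\pi$ is bijective because $\Pi$ is. It is an isomorphism because $\Pi$ preserves $c^0$ and $j\ge2$. □

## B Proof of Theorem 3

**Theorem 3** (restated). *For $i,j\ge1$, the models $(i-1)$-$(j+1)$-$\mathrm{NL_{MP}}$ distinguish every pair of $(i+j)$-tuples that the models $i$-$j$-$\mathrm{NL_{MP}}$ distinguish, and at least one further pair.*

### B.1 A coordinate simulates a label

**Lemma 4.** *Let $A,B$ be graphs with nodes $a,b$ and $j$-tuples $\mathbf x,\mathbf y$, respectively. If $c^t_A(a,\mathbf x)=c^t_B(b,\mathbf y)$, then $c^t_{A_{(a)}}(\mathbf x)=c^t_{B_{(b)}}(\mathbf y)$.*

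*Proof.* We use induction on $t$. The case $t=0$ holds because $c^0_A(a,\mathbf x)$ records $c^0_A(\mathbf x)$ and which entries of $\mathbf x$ equal $a$.

Equality in round $t+1$ gives equality in round $t$, together with a bijection $w\mapsto w'$ from $\mathcal V_A$ to $\mathcal V_B$ such that

$$c^t_A(w,\mathbf x)=c^t_B(w',\mathbf y),\qquad c^t_A(a,\mathbf x_{l/w})=c^t_B(b,\mathbf y_{l/w'})\quad(l\in[j]).$$

By the first equation, $w$ is adjacent to $x_1$ exactly when $w'$ is adjacent to $y_1$. So the bijection maps $W_A(\mathbf x)$ onto $W_B(\mathbf y)$. By the induction hypothesis, in the labeled graphs $\mathbf x$ and $\mathbf y$ have equal colors in round $t$, and $w$ and $w'$ send them equal messages. Eq. 1 completes the step. □

Take $A=G_{(\mathbf u_{:i-1})}$, $B=H_{(\mathbf v_{:i-1})}$, $(a,\mathbf x)=\mathbf u_{i:}$ and $(b,\mathbf y)=\mathbf v_{i:}$. The contrapositive of Lemma 4 gives the first assertion of the theorem.

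### B.2 A pair that order $j$ cannot distinguish

**The graphs.** Let $n=j+2$ and $k=i+j$. For $p\in[n]$, the *class* $C_p$ consists of the pairs $(p,S)$ with $S\subseteq[n]\setminus\{p\}$. The parity of $|S|$ divides it into an even and an odd *half*. The graph $\Gamma$ has all these pairs as nodes, with

$$(p,S)\text{ adjacent to }(q,T)\quad\text{if and only if}\quad p\ne q\ \text{ and }\ (q\in S\Leftrightarrow p\in T).\tag{2}$$

It also has $k$ isolated nodes $z_1,\dots,z_k$.

Let $G_p$ be the even half of $C_p$. Let $H_1$ be the odd half of $C_1$, and let $H_p=G_p$ for $p>1$. Put $G_0=H_0=\{z_1,\dots,z_k\}$. Define $G$ and $H$ as the subgraphs of $\Gamma$ induced by $G_0\cup\dots\cup G_n$ and $H_0\cup\dots\cup H_n$. The targets are $\mathbf u=\mathbf v=(z_1,\dots,z_k)$.

**The automorphisms.** For distinct $p,q\in[n]$, the *flip* $f_{pq}$ sends $(p,S)$ to $(p,S\triangle\{q\})$, sends $(q,T)$ to $(q,T\triangle\{p\})$, and fixes all other nodes. Between $C_p$ and $C_q$ it negates both sides of the equivalence in Eq. 2, and between any other two classes it changes neither side. Hence it is an automorphism of $\Gamma$.

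A *shift* is a composition of flips, possibly empty. Every shift fixes each $z_s$, and in each class it either preserves the two halves or exchanges them.

**Lemma 5.** *Let $G',H'$ be $G,H$ with $z_1,\dots,z_i$ labeled. For every shift $\tau$ and every $\mathbf x\in\mathcal V_G^j$ with $\tau\mathbf x\in\mathcal V_H^j$, we have $c^t_{G'}(\mathbf x)=c^t_{H'}(\tau\mathbf x)$ for all $t$.*

*Proof.* We use induction on $t$, for all $\tau$ and $\mathbf x$ at once. The case $t=0$ holds because $\tau$ is an automorphism of $\Gamma$ fixing the labeled nodes.

For the step, we find for each $p\in\{0,\dots,n\}$ a shift $\tau_p$ with

$$\tau_p\mathbf x=\tau\mathbf x\qquad\text{and}\qquad\tau_p(G_p)=H_p.$$

If $\tau(G_p)=H_p$, take $\tau_p=\tau$. Otherwise $p\ge1$ and $\tau(G_p)$ is the half of $C_p$ outside $H$. Since $\tau\mathbf x$ lies in $H$, the tuple $\mathbf x$ has no entry in $C_p$. It has only $j$ entries and there are $j+2$ classes, so it also misses a second class $C_q$. Take $\tau_p=\tau\circ f_{pq}$. This works because $f_{pq}$ fixes $\mathbf x$ and exchanges the halves of $C_p$.

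Setting $w'=\tau_p(w)$ for $w\in G_p$ defines a bijection $\mathcal V_G\to\mathcal V_H$. Since each $\tau_p$ is an automorphism sending $x_1$ to $\tau(x_1)$, the bijection maps $W_G(\mathbf x)$ onto $W_H(\tau\mathbf x)$. Moreover, $\tau_p(\mathbf x_{l/w})=(\tau\mathbf x)_{l/w'}$ lies in $H$ for every $l$. By the induction hypothesis for $\tau_p$, the nodes $w$ and $w'$ send equal messages. Together with the induction hypothesis for $\tau$ and $\mathbf x$, Eq. 1 gives equality in round $t+1$. □

Taking $\tau$ to be the identity and $\mathbf x=(z_{i+1},\dots,z_k)$ shows that no $i$-$j$-$\mathrm{NL_{MP}}$ distinguishes $\mathbf u$ from $\mathbf v$.

### B.3 Order $j+1$ distinguishes the pair

The nodes $g_p=(p,\emptyset)$ form an $n$-clique in $G$. An $n$-clique in $H$ would consist of one node $(p,S_p)$ from each class. By Eq. 2, the sets $S_p$ would be the neighborhoods of a simple graph on $[n]$. That graph would have exactly one node of odd degree, which is impossible. So $H$ has no $n$-clique.

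Now label $z_1,\dots,z_{i-1}$ and color the $(j+1)$-tuples. Since $j+1\ge2$, Eq. 1 has the following consequence:

> If $\mathbf x$ in $G$ and $\mathbf y$ in $H$ have equal colors in round $t+1$, then for every $w\in\mathcal V_G$ there is $w'\in\mathcal V_H$ such that, for all $l$, the tuples $\mathbf x_{l/w}$ and $\mathbf y_{l/w'}$ have equal colors in round $t$.

Suppose $\mathbf u_{i:}$ and $\mathbf v_{i:}$ have equal colors in round $j+2$. Apply this statement $j+1$ times to replace the entries of $\mathbf u_{i:}$ by $g_1,\dots,g_{j+1}$. We obtain a tuple $\mathbf y$ in $H$ with the same round-1 color as $(g_1,\dots,g_{j+1})$, so its entries are pairwise adjacent.

Apply the statement once more with $w=g_n$. The initial colors of $\mathbf y_{1/w'}$ and $\mathbf y_{2/w'}$ show that $w'$ is adjacent to every entry of $\mathbf y$. This gives an $n$-clique in $H$, a contradiction. Hence an $(i-1)$-$(j+1)$-$\mathrm{NL_{MP}}$ with $j+2$ layers distinguishes $\mathbf u$ from $\mathbf v$, and Theorem 3 is proved. □

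## C Variants of Theorem 3

**Distance labels.** Suppose each node $w$ is labeled by its distances $d(w,a_1),\dots,d(w,a_i)$, as in [12, Appendix E]. These labels determine the zero-one labels, so they distinguish at least as much.

Conversely, under zero-one labels, $c^t(\mathbf x)$ determines whether $d(x_l,a_s)\le t$. This is clear for $t=0$. For the step, $d(x_l,a_s)\le t+1$ holds exactly when $x_l=a_s$ or some neighbor $w$ of $x_l$ has $d(w,a_s)\le t$. The message of $w$ reveals the last inequality through $c^t(\mathbf x_{l/w})$. Adjacency of $w$ to $x_l$ is automatic if $j=1$, and otherwise is recorded in $c^t(\mathbf x_{l'/w})$ for any $l'\ne l$.

Let $N$ bound the number of nodes in both graphs. Then $c^N$ determines all these distances, including infinite ones, and hence the initial color under distance labels. By Eq. 1 and induction, $c^{N+t}$ determines the round-$t$ color under distance labels. The two labelings therefore distinguish the same pairs, and Theorem 3 holds for both.

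**Connected graphs.** In $\Gamma$, join every $z_s$ to every node of $C_1$. Flips remain automorphisms and no $z_s$ lies in a triangle, so Appendices B.2 and B.3 apply unchanged. A node $(p,S)$ with $p\ne1$ has a neighbor $(1,T)$ in each half of $C_1$: Eq. 2 only prescribes whether $p\in T$, and $n\ge3$ leaves another element with which to set the parity. Thus both separating graphs become connected.
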